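# Any-Order Verifiers and the Quadratic Barrier: A Vocabulary Threshold for Reward-Tilted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A process verifier that is accurate up to a constant factor suffices to sample a reward-tilted sequence of length $n$ with $O(n^2)$ verifier queries. When only prefixes can be scored, this cost was recently shown to be nearly optimal. A verifier for a masked diffusion model is a stronger oracle, since it scores arbitrary sets of revealed tokens. We ask whether this any-order access removes the quadratic cost, and show that in general it does not: $\Theta(n^2)$ queries are necessary and sufficient once the vocabulary size $q$ is at least $n^{3/2}$. The lower bound applies to every algorithm and every fixed error factor $\kappa>1$, with a uniform reference model and a binary reward. In contrast, for $q\le n$ we give a sampler that makes $\widetilde O(n^{5/3}q^{1/3})$ queries. For verifiers that may fail on an inverse-polynomial fraction of masks, the threshold is sharp: a polynomial saving over $n^2$ is possible if and only if $q\le n^{1-\Omega(1)}$.

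## 1 Introduction

Inference-time alignment is often formulated as sampling from a reference model tilted by a reward. The reward is defined on complete sequences, so the sampler relies on a *process verifier* to estimate the expected reward of partial ones. With an exact verifier, a linear number of queries suffices. With an imperfect one, errors accumulate along the sequence, and correcting them takes extra computation.

Every known general correction has a quadratic cost. The backtracking walk of Sinclair and Jerrum [14], brought to language models by Rohatgi et al. [12], takes about $n^2$ steps. Sequential Monte Carlo moves about $n$ particles through $n$ positions [5]. Hayes and Sinclair [7] asked whether this cost is necessary, and Golowich, Moitra and Rohatgi [6] recently proved a near-quadratic lower bound.

That lower bound concerns the prefix tree, whereas masked diffusion models [13] reveal tokens in any order. Their verifiers can be asked about a position far ahead of the current one, or about a complete sequence with a few tokens removed. Jeon, Vuong and Tao [8] extended backtracking to this setting and again obtained a quadratic number of steps. This leaves open whether some other algorithm could exploit the additional queries.

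In this work, we show that the answer depends on the vocabulary. Over a small vocabulary, a sampler can learn the marginals of many future positions and then verify long drafts with one query. Over a large vocabulary, no strategy improves on left-to-right sampling by more than a constant factor. The large regime is relevant in practice: $q\ge n^{3/2}$ holds for $10^5$ tokens and sequences of length up to 2,000.

**Contributions.**

- We prove an $\Omega(n\min\{n,q^{2/3}\})$ lower bound for any-order verifiers that are accurate at every masked state. For $q\ge n^{3/2}$ it is tight up to a constant factor.
- For verifiers that are accurate on all but an $n^{-3}$ fraction of masks, we strengthen the bound to $\Omega(n\min\{n,q/\log n\})$.
- We give a sampler with $\widetilde O(n^{5/3}q^{1/3})$ queries under either assumption. Under the second assumption, this places the threshold for quadratic cost at $q=n^{1\pm o(1)}$.

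## 2 Other related works

The closest result is the lower bound of [6]. It does not transfer to any-order access, and our upper bound shows that its any-order analogue is false for small vocabularies. Golowich et al. [5] prove a lower bound on the number of particles in myopic particle filters. Zhu and Lu [16] prove exponential lower bounds in a prefix model where only local Bellman errors are controlled. Our bounds place no restriction on the algorithm or on the positions it queries.

Any-order access is known to reduce the number of parallel *rounds* when conditional marginals are exact or nearly exact [2, 3]. Our sampler borrows two ideas from these works: the pinning lemma [10, 11] along a random order, and the recursive fallback from a product draft to two half-blocks [2]. Their algorithms read marginals and likelihood ratios from the oracle. A constant-factor verifier does not provide these accurately enough, so we learn the drafts and correct the remaining error with a branching population. The population uses classical splitting and Russian roulette [1, 9]. Chen et al. [4] break a different quadratic barrier, in the reduction from counting to sampling.

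## 3 Preliminaries

A masked state is an element $z\in([q]\cup\{\mathtt{mask}\})^n$. Its *mask* $U(z)$ is the set of unrevealed positions. We write $\varnothing$ for the fully masked state and call fully revealed states *leaves*. For a distribution $\pi$ on $[q]^n$, let $\pi(z)$ be the probability of agreeing with $z$ on its revealed positions. If $z'$ extends $z$, let $\pi(z'\mid z)=\pi(z')/\pi(z)$.

**Reward-tilted sampling.** Given a reference model $\pi_{\rm ref}$ and a reward $\tau:[q]^n\to\mathbb R_{\ge0}$ with positive mean, the target and the value function are

$$
\pi^\star(y)\propto\pi_{\rm ref}(y)\tau(y),\qquad V^\star(z)=\mathbb E_{\pi_{\rm ref}}[\tau(Y)\mid Y\text{ agrees with }z].
$$

Only states with $\pi_{\rm ref}(z)>0$ are considered. Following [5], we assume *action-level coverage* $C$: revealing one token multiplies $V^\star$ by at most $C$. If $V^\star$ is available, token-wise rejection sampling draws from $\pi^\star$ with $O(Cn)$ expected queries.

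**Verifier accuracy.** The verifier $\widehat V$ equals $\tau$ on leaves. A mask $U$ is *good* if

$$
\kappa^{-1}V^\star(z)\le\widehat V(z)\le\kappa V^\star(z)\qquad\text{for all }z\text{ with }U(z)=U.
$$

**Assumption 3.1 (Uniform accuracy).** Every mask is good.

**Assumption 3.2 (Typical-mask accuracy).** For each $k$, at most an $n^{-3}$ fraction of the masks of size $k$ are not good.

The first condition is the accuracy assumption of [8]. The second is weaker. It is motivated by training on random masks, which says little about exceptional ones.

**Query complexity.** An algorithm knows $\pi_{\rm ref}$, $\kappa$ and $C$. One query returns the number $\widehat V(z)$ for a state $z$ of its choice. We count only these queries. A *$\delta$-sampler* is a randomized algorithm whose output law is within total variation distance $\delta$ of $\pi^\star$ on every admissible instance. Let $Q_{\rm unif}$ and $Q_{\rm typ}$ be the smallest worst-case number of queries of a $\delta$-sampler under Assumptions 3.1 and 3.2, respectively. Then $Q_{\rm unif}\le Q_{\rm typ}$.

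Throughout, $\kappa$ and $\delta$ are fixed and $n$ is sufficiently large.

## 4 Methods and Theoretical Guarantees

### 4.1 Formulation of the hard instances

The last token of a sequence selects one of two branches. Each branch constrains every other position to lie in an allowed set. The sets of branch 0 are known, and those of branch 1 are hidden and have slightly perturbed sizes.

**Definition 4.1.** Let $d=n-1$, $m=\lceil 2q/C\rceil$ and $p=m/q$. Fix disjoint sets $G_0,G_1\subset[q]$ of size $m$. For sets $A_1,\dots,A_d\subset[q]$, called *rows*, define

$$
\mathcal B_0=G_0^{\,n},\qquad \mathcal B_1=A_1\times\dots\times A_d\times G_1 .
$$

The reference model is uniform, and $\tau$ is the indicator of $\mathcal B_0\cup\mathcal B_1$. The *nominal verifier* is

$$
V^\circ(z)=p^{|U(z)|}\cdot\#\{b\in\{0,1\}: z\text{ has a completion in }\mathcal B_b\}.
$$

Thus $V^\circ$ checks whether a constraint has been violated, and otherwise treats each row as having exactly $m$ elements.

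### 4.2 Lower bounds on the number of queries

**Theorem 4.1.** *Fix $\kappa>1$ and $0<\delta\le\min\{1,\ln\kappa\}/120$. There are constants $c_0,K_0>0$, depending only on $\kappa$, such that the following holds. If $8\le C\le n$ and $q/C\ge K_0\ln^3n$, then*

$$
Q_{\rm unif}\ge c_0\,Cn\min\Big\{n,\ \Big(\frac qC\Big)^{2/3}\Big\},\qquad
Q_{\rm typ}\ge c_0\,Cn\min\Big\{n,\ \frac{q}{C\ln n}\Big\}.
$$

*Both bounds hold with a uniform reference model and a binary reward.*

**Proof sketch.** We draw the row sizes from one of two priors, under which $|\mathcal B_1|/|\mathcal B_0|$ differs by a constant factor. A sampler must distinguish the priors in order to weight the branches correctly. A query may involve all $n$ positions, but its answer is a conjunction of membership tests. It can therefore be simulated with three new tests in expectation, each of which reveals very little about the prior.

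The nominal verifier is inaccurate on masks that correlate with the row sizes. Such masks are rare, which gives the second bound. Under uniform accuracy the verifier must be corrected on them, and an algorithm may search for them adaptively. We control this search with a potential that sums what has been learned about all rows. The full proof is in Appendix B.

**Remark 4.1 (Consequence for Markov chains).** Theorem 4.1 covers arbitrary re-masking rules, block sizes and momentum variables. In the quadratic regime, any such sampler that evaluates the verifier at $k$ states per step needs $\Omega(Cn^2/k)$ steps.

### 4.3 Formulation of the draft-and-repair sampler

The sampler draws a random order and cuts it into $T$ segments of length $t=n/T$. It moves a population of partial sequences through the segments, keeping the expected number of copies of $z$ proportional to $\pi_{\rm ref}(z)\widehat V(z)$. It has three components, defined formally in Appendix C.

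1. **Draft.** A whole block is filled from a product distribution and tested with one query.
2. **Repair.** The mass that the draft misses is recovered by recursing on the two halves of the block. The recursion is run with probability $1/2$ and its output is doubled, so its expected cost is logarithmic.
3. **Learn.** At the start of a segment, the population is thinned. Each survivor learns a product draft, which its many descendants share.

**Theorem 4.2.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. For every $q$ we have $Q_{\rm typ}=O(Cn^2)$. For $2\le q\le n$, the draft-and-repair sampler gives*

$$
Q_{\rm typ}=O\big(Cn^{5/3}q^{1/3}\log^8 n\big).
$$

*Both bounds hold for arbitrary reference models and rewards with coverage $C$.*

**Proof sketch.** By the pinning lemma, the learned drafts have total KL error $\widetilde O(t)$ along a sample from $\pi^\star$. The relative variance of the population is at most $O(t)$ times this error, so $\widetilde O(t^2)$ particles suffice. Moving them costs $\widetilde O(Cn^2/T)$ queries, and learning the drafts costs $\widetilde O(CqnT^2)$. We take $T\approx(n/q)^{1/3}$.

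The quadratic upper bound is essentially known [5, 12, 14]. We include its short proof to obtain matching bounds in our model.

### 4.4 The vocabulary threshold

**Corollary 4.1.** *Fix $\kappa$ and $\delta$ as in Theorem 4.1, fix $C\ge8$, and let $q=\lceil n^\alpha\rceil$ for a constant $\alpha>0$.*

1. *If $\alpha\ge3/2$, then $Q_{\rm unif}=\Theta(n^2)$.*
2. *If $\alpha>1$, then $Q_{\rm typ}=\Theta(n^2)$. If $\alpha=1$, then $Q_{\rm typ}=n^{2-o(1)}$.*
3. *If $\alpha<1$, then $Q_{\rm unif}\le Q_{\rm typ}\le n^{2-(1-\alpha)/3+o(1)}$.*

*In every case $Q_{\rm unif}\ge n^{1+\Omega(1)}$.*

This follows by substituting $q$ into the two theorems. The dependence on coverage is also tight: for $8\le C\le n$ and $q\ge Cn^{3/2}$, both complexities are $\Theta(Cn^2)$.

## 5 Conclusion and Future Work

Any-order access does not remove the quadratic cost of an imperfect verifier over large vocabularies. It gives a polynomial saving when the vocabulary is polynomially smaller than the sequence length. Under typical-mask accuracy, this condition is also necessary.

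We do not determine the exact exponent for $q<n$. Under uniform accuracy, we locate the threshold only between $n$ and $n^{3/2}$. Our cost model counts scalar verifier evaluations, and the subquadratic sampler does not save reference-model evaluations. It would be interesting to account for both costs, and to study verifiers that return the values of all children in one call.

## Appendix A. Table of Key Notation

| Symbol | Description | Appendix |
|---|---|---|
| $m,\ p$ | Nominal size and density of a row | B |
| $s,\ a$ | Expected number of perturbed rows, relative size of a perturbation | B |
| $w(U)$ | Log-error of the nominal verifier on branch 1 | B |
| $\varphi_i,\ \Phi$ | Potential of row $i$, total potential | B |
| $h(z)$ | $V^\star(z)/\widehat V(z)$ | C |
| $K(z,z')$ | Mean number of copies of $z'$ produced from $z$ | C |
| $\nu$ | Product draft | C |
| $\Gamma_I(z)$ | Total correlation of block $I$ under $\pi^\star(\cdot\mid z)$ | C |

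## Appendix B. Lower Bounds

### B.1 Setup and Notation

In this appendix, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. Put

$$
\eta=\min\{1,\ln\kappa\},\qquad\theta=\eta/6,\qquad\gamma=\theta/100,\qquad L=K_1\ln n,
$$

where $K_1$ is large in terms of $\kappa$. With $K_0=K_1^3$ we have $m\ge L^3$. We also have $2/C\le p\le\min\{3/C,1/3\}$. Choose

$$
\begin{aligned}
&s=\min\{d,m^{2/3}\},&&a_0=s^{-3/4}&&\text{under Assumption 3.1},\\
&s=\min\{d,m/L\},&&a_0=(sL)^{-1/2}&&\text{under Assumption 3.2}.
\end{aligned}
$$

In both cases $s\ge L^2$ and $a_0\ge m^{-1/2}$. Let $a=\lceil ma_0\rceil/m\in[a_0,2a_0]$. Then

$$
a^2\ge1/m,\qquad as\ge1,\qquad a\le a^2s\le4/L\le 1/8. \tag{1}
$$

Set $f=s/d$ and $\beta=\theta/(as)\le\theta$. For $\sigma\in\{+1,-1\}$, the prior $\mathbb P_\sigma$ draws independent variables $e_1,\dots,e_d\in\{-1,0,1\}$ with

$$
\mathbb P_\sigma(e_i=\pm1)=\tfrac f2(1\pm\sigma\beta).
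$$

It then draws each $A_i$ independently and uniformly among the subsets of size $m(1+ae_i)$. For a mask $U$, define

$$
w(U)=\sum_{i\in U\cap[d]}\ln(1+ae_i).
$$

**Lemma B.1 (Basic properties).** *Every instance has coverage $C$. The mask $U$ is good for $V^\circ$ if $|w(U)|\le\eta$. The verifier $V^\circ$ is exact on leaves, and $\pi^\star(y_n\in G_1)=1/(1+e^{-w([n])})$.*

*Proof.* Let $\chi_b(z)$ indicate that $z$ has a completion in $\mathcal B_b$. Then

$$
V^\star(z)=p^{|U(z)|}\big(\chi_0(z)+\chi_1(z)e^{w(U(z))}\big).
$$

Revealing a token multiplies each of the two terms by at most $1/(p(1-a))\le C$. The remaining claims follow from this formula and from $|\mathcal B_1|/|\mathcal B_0|=e^{w([n])}$. ∎

**Lemma B.2 (Concentration).** *Let $(e_i)_{i\in S}$, with $S\subseteq[d]$, be independent variables in $\{-1,0,1\}$ such that $\mathbb P(e_i\ne0)\le8f$. With probability at least $1-n^{-5}$,*

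$$
\Big|w(S)-a\sum_{i\in S}\mathbb Ee_i\Big|\le\theta/2 .
$$

*Proof.* For $|x|\le1/2$ we have $|\ln(1+x)-x|\le x^2$. Hence $\mathbb Ew(S)$ is within $8a^2s\le\theta/4$ of $a\sum_i\mathbb Ee_i$. The summands are bounded by $2a$ in absolute value, and their variances sum to at most $32a^2s$. By Bernstein's inequality and (1), a deviation of $\theta/4$ from the mean has probability at most $2\exp(-\Omega(\theta^2L))\le n^{-5}$. ∎

### B.2 Simulation by Membership Probes

Fix an algorithm that makes at most

$$
Q=c\,ds/p\le n^3
$$

queries, where $c>0$ is small in terms of $\kappa$. Its *nominal run* is the run in which every query is answered by $V^\circ$. We simulate this run by *probes*, each of which tests whether one token belongs to one row. A probe is a *hit* if it does.

For row $i$, let $j_i$ be the number of probes so far and $o_i$ the number of hits. Let $\rho_{i,\pm}$ be the likelihood of the observed answers under $e_i=\pm1$, divided by their likelihood under $e_i=0$. Define

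$$
\varphi_i=(\rho_{i,+}-1)^2+(\rho_{i,-}-1)^2+\frac{j_i}q+\frac{o_i}m,\qquad\Phi=\sum_i\varphi_i .
$$

Initially $\Phi=0$ and every row is *closed*. As soon as $\varphi_i\ge1/4$, row $i$ is *opened*: the whole set $A_i$ is revealed and $\varphi_i$ is frozen. This rule does not depend on $\sigma$.

To answer a query $z$, go through its revealed positions $i\le d$, and stop at the first one with $z_i\notin A_i$. Use a probe only when the answer is not yet known. This determines $V^\circ(z)$.

The *history* consists of the algorithm's coins, the probe answers and the opened rows. Given the coins, the event of observing a particular history is an intersection of events about single rows. The rows therefore remain independent conditionally on the history.

**Lemma B.3 (Growth of the potential).** *Under either prior:*

1. *The expected number of probes is at most $3Q$.*
2. *The expected number of opened rows is $O(a^2pQ)$.*
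3. *For $x>0$, the probability that $\Phi$ ever exceeds $x$ is $O(a^2pQ/x)$.*

*Proof.* A closed row has $j_i<q/4$, $o_i<m/4$ and $\rho_{i,\pm}\in[1/2,3/2]$. Given $e_i=e$, a new probe is a hit with probability

$$
p_e=\frac{m(1+ae)-o_i}{q-j_i}\in[p/4,\,2p],\qquad\text{and}\qquad|p_e-p_0|\le2ap. \tag{2}
$$

Each probe thus ends the current query with probability at least $1/3$. This proves the first claim.

A hit multiplies $\rho_{i,\pm}$ by $1+O(a)$, and a miss multiplies it by $1+O(ap)$. The increment of $\rho_{i,\pm}$ therefore has conditional second moment $O(a^2p)$. Its mean would be zero if the hit probability were $p_0$. The actual conditional hit probability is within $2ap$ of $p_0$, so the mean is $O(a^2p)$ in absolute value. It follows that $(\rho_{i,\pm}-1)^2$ grows by $O(a^2p)$ in conditional expectation.

The last two terms of $\varphi_i$ grow in conditional expectation by at most $3p/m\le3a^2p$, by (1). Hence $\mathbb E\Phi=O(a^2pQ)$ at every stopping time. Each opened row contributes at least $1/4$ to $\Phi$, which gives the second claim. Stopping when $\Phi$ first exceeds $x$ gives the third. ∎

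Up to the moment when row $i$ is revealed, including just after its last probe, we have $\rho_{i,\pm}\in[1/4,2]$, because $a\le1/8$. The posterior of $e_i$ is

$$
P_\sigma(0)=\frac{1-f}{Z_\sigma},\qquad P_\sigma(\pm1)=\frac{f(1\pm\sigma\beta)\rho_{i,\pm}}{2Z_\sigma}. \tag{3}
$$

The normalizer $Z_\sigma$ is a weighted average of $1$, $\rho_{i,+}$ and $\rho_{i,-}$. In particular, $P_\sigma(e_i\neq0)\le8f$.

**Proposition B.1 (Indistinguishability).** *If $c$ is small enough, the laws of the nominal history under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $\gamma$.*

*Proof.* In (3) we have $Z_+-Z_-=f\beta(\rho_{i,+}-\rho_{i,-})$. Thus $P_+(0)=(1+O(f\beta))P_-(0)$ and $P_+(\pm1)=(1+O(\beta))P_-(\pm1)$. Consequently,

$$
\|P_+-P_-\|_1=O(f\beta),\qquad \mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)=O(f\beta^2).
$$

By (2), the two conditional hit probabilities of a probe differ by $O(f\beta ap)$ and lie in $[p/4,2/3]$. A probe therefore contributes $O(f^2\beta^2a^2p)$ to the KL divergence.

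Given $e_i$ and the probe answers, the law of $A_i$ does not depend on $\sigma$. Opening a row therefore contributes $O(f\beta^2)$.

By the chain rule and Lemma B.3, the total divergence is

$$
O(f\beta^2a^2pQ)=O\Big(\frac{\theta^2pQ}{ds}\Big)=O(c).
$$

Pinsker's inequality finishes the proof. ∎

### B.3 Admissibility of the Verifier

Under Assumption 3.2, take $\widehat V=V^\circ$. Under Assumption 3.1, take

$$
\widehat V(z)=\begin{cases}V^\circ(z),&|w(U(z))|\le\eta,\\ V^\star(z),&\text{otherwise.}\end{cases}
$$

In both cases $\widehat V$ is a fixed function determined by the rows.

**Proposition B.2 (Reduction to the nominal run).** *If $c$ is small enough, then under either prior the following holds with probability at least $1-\gamma$. The instance is admissible, and the run with $\widehat V$ coincides with the nominal run.*

*Proof.* **Typical masks.** The two runs are identical. For a fixed mask $U$ we have $|a\sum_{i\in U\cap[d]}\mathbb Ee_i|\le as\beta=\theta$. By Lemmas B.1 and B.2, $U$ fails to be good with probability at most $n^{-5}$. Apply Markov's inequality at each of the $n+1$ mask sizes. Assumption 3.2 fails with probability at most $(n+1)n^{-2}\le\gamma$.

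**Uniform accuracy.** The instance is always admissible. It remains to show that the nominal run is unlikely to query a mask with $|w(U)|>\eta$.

Let $N_{\ne0}$ be the total number of opened rows with $e_i\ne0$. By Lemma B.3 and (3), its expectation is $O(fa^2pQ)=O(ca^2s^2)$. Hence, with probability at least $1-\gamma/2$,

$$
\max\Phi=O(ca^2ds/\gamma),\qquad N_{\neq0}=O(ca^2s^2/\gamma). \tag{4}
$$

Consider a query with mask $U$, and condition on the history before it. Let $S$ be the set of closed rows in $U$. For a closed row, (3) and $Z_\sigma\ge1/2$ give

$$
|\mathbb E[e_i\mid\text{history}]|\le f\big(|\rho_{i,+}-\rho_{i,-}|+3\beta\big)\le f\big(\sqrt{2\varphi_i}+3\beta\big).
$$

Apply Lemma B.2 to the posterior, and then Cauchy–Schwarz. With conditional probability at least $1-n^{-5}$,

$$
|w(S)|\le\frac\theta2+3\theta+as\sqrt{2\Phi/d}.
$$

A union bound makes this hold for all queries, except with probability $n^{-2}\le\gamma/2$.

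The opened rows contribute at most $2aN_{\ne0}$ to $|w(U)|$. Since $a\le2s^{-3/4}$, event (4) implies

$$
as\sqrt{2\Phi/d}=O\big(a^2s^{3/2}\sqrt{c/\gamma}\big)=O\big(\sqrt{c/\gamma}\big),\qquad 2aN_{\ne0}=O(ca^3s^2/\gamma)=O(c/\gamma).
$$

For small $c$, both quantities are at most $\theta$. Every queried mask then satisfies $|w(U)|\le5.5\,\theta\le\eta$. ∎

**Proof of Theorem 4.1.** Suppose that the algorithm is a $\delta$-sampler, and let $E=\{y:y_n\in G_1\}$.

By Lemma B.2, $\sigma w([n])\ge\theta/2$ with probability at least $1-\gamma$ under $\mathbb P_\sigma$. On this event, Lemma B.1 gives

$$
\sigma\big(\pi^\star(E)-\tfrac12\big)\ge\tfrac12\tanh(\theta/4)\ge\theta/10 .
$$

Therefore $\mathbb E_+\pi^\star(E)-\mathbb E_-\pi^\star(E)\ge\theta/5-2\gamma$.

By Proposition B.2, the probability that the nominal run outputs a point of $E$ is within $\delta+\gamma$ of $\mathbb E_\sigma\pi^\star(E)$. By Proposition B.1, this probability changes by at most $\gamma$ with $\sigma$. Hence

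$$
\theta/5-2\gamma\le2\delta+3\gamma .
$$

This is false for $\gamma=\theta/100$ and $\delta\le\eta/120=\theta/20$. Every $\delta$-sampler thus needs more than $c\,ds/p\ge c\,Cds/3$ queries. The two choices of $s$ give the two bounds. ∎

## Appendix C. The Draft-and-Repair Sampler

### C.1 Setup and Notation

Constants in this appendix may depend on $\kappa$ and $\delta$. Put $\ell=1+\ln(nq)$ and $\Lambda=\lceil\kappa^2\max\{C,8\}\rceil$. We assume uniform accuracy until the last step of the proof. By adding positions that carry a fixed token, we may assume that $n$ is a power of two.

Call $z$ *live* if $\pi^\star(z)>0$. For a live state $z$ and a live extension $z'$, define

$$
h(z)=\frac{V^\star(z)}{\widehat V(z)}\in[\kappa^{-1},\kappa],\qquad K(z,z')=\pi_{\rm ref}(z'\mid z)\frac{\widehat V(z')}{\widehat V(z)}.
$$

Set $K(z,z')=0$ if $z'$ is not live. The algorithm can evaluate $K$, and $h$ appears only in the analysis. The kernel $K$ is multiplicative along successive extensions, and

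$$
K(z,z')h(z')=h(z)\pi^\star(z'\mid z),\qquad K(z,z')\le\kappa^2\pi^\star(z'\mid z). \tag{5}
$$

For a list $I$ of positions masked in $z$, let $\pi^\star_I(\cdot\mid z)$ be the conditional law of their tokens. We identify a filling of $I$ with the state it produces. For a multiset $\xi$ of states, write $\langle\xi,g\rangle=\sum_{z'\in\xi}g(z')$. A random multiset of fillings is *unbiased from $z$* if each $z'$ has expected multiplicity $K(z,z')$. States are stored with their verifier values, and all subroutine calls use fresh randomness.

**Lemma C.1 (Branching populations).** *Partition the positions into lists $I_1,\dots,I_T$. Suppose that stage $j$ maps each live state $z$ revealing $I_1,\dots,I_{j-1}$ to an unbiased multiset $\xi$ of fillings of $I_j$. Suppose also that it uses $c_j(z)$ expected queries, and that $\operatorname{Var}\langle\xi,h\rangle\le\kappa h(z)v_j(z)$.*

*Start with $N$ copies of $\varnothing$ and apply each stage independently to every current state. Output a uniform element of the final population, or any sequence if it is empty. For $X\sim\pi^\star$, let $X_{<j}$ reveal its first $j-1$ lists. Then the total variation error and the expected number of queries are at most*

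$$
\kappa\Big(\frac1N\sum_j\mathbb Ev_j(X_{<j})\Big)^{1/2}\qquad\text{and}\qquad1+\kappa^2N\sum_j\mathbb Ec_j(X_{<j}).
$$

*Proof.* Let $\xi_j$ be the population after stage $j$. A state $z$ has expected multiplicity $NK(\varnothing,z)$, so (5) gives the query bound.

By (5), $S_j=\langle\xi_j,h\rangle/(Nh(\varnothing))$ is a martingale with $S_0=1$. Its $j$th increment has variance at most

$$
\frac{\sum_zNK(\varnothing,z)\,\kappa h(z)v_j(z)}{N^2h(\varnothing)^2}\le\frac{\kappa^2}N\,\mathbb Ev_j(X_{<j}).
$$

On leaves, $h=1$. For a set $E$ of leaves, let $u\in[0,1]$ be the conditional probability, given $\xi_T$, that the output lies in $E$. Then $\mathbb E[uS_T]=\pi^\star(E)$ by (5). Hence

$$
|\mathbb Eu-\pi^\star(E)|\le\mathbb E|1-S_T|\le\sqrt{\operatorname{Var}S_T}.\qquad∎
$$

### C.2 Draft and Repair

Let $\nu$ be a product distribution with full support, and let $\nu_I$ be its marginal on $I$. All lists below have length a power of two.

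**Definition C.1 ($\mathrm{Extend}(z,I,\nu)$).** If $|I|=1$, repeat the following $\Lambda$ times: fill $I$ from $\pi_{\rm ref}(\cdot\mid z)$, and output the resulting state $z'$ with probability $\widehat V(z')/(\Lambda\widehat V(z))$. Coverage ensures that this is at most one.

If $|I|\ge2$, let $r_I(z')=\big(1-\Lambda\nu_I(z')/K(z,z')\big)_+$ for live $z'$, and perform both steps below.

- **Draft.** Repeat $\Lambda$ times: draw $z'\sim\nu_I$ and output it with probability $\min\{1,K(z,z')/(\Lambda\nu_I(z'))\}$.
- **Repair.** With probability $1/2$, do nothing. Otherwise call Extend on the first half of $I$, and then on the second half from each returned state. For each resulting $z'$, independently output two copies with probability $r_I(z')$.

To track the variance, define a function $D_I$ on live fillings of $I$. Set $D_I=1$ for singletons, and otherwise

$$
D_I=1+2\cdot\mathbf 1\{r_I>0\}\,(D_{I'}+D_{I''}),
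$$

where $I'$ and $I''$ are the two halves. The functions for a sublist are evaluated from the state in which all earlier positions of $I$ have been filled.

**Lemma C.2 (Properties of Extend).** *Let $\xi=\mathrm{Extend}(z,I,\nu)$ with $z$ live, and let $\mathbb E_\star$ denote expectation under $\pi^\star_I(\cdot\mid z)$.*

1. *The multiset $\xi$ is unbiased from $z$, and the expected number of queries is $O(C\ell)$.*
2. *For every function $\psi$ with values in $[0,1]$, $\operatorname{Var}\langle\xi,h\psi\rangle\le3\kappa h(z)\,\mathbb E_\star[\psi D_I]$.*
3. *We have $D_I\le2|I|^2$ and $\mathbb E_\star D_I\le1+4|I|\,\mathrm{KL}\big(\pi^\star_I(\cdot\mid z)\,\|\,\nu_I\big)$.*

*Proof.* **Mean and cost.** Unbiasedness is immediate for singletons. For longer lists, the draft step contributes mean $\min\{K,\Lambda\nu_I\}=K(1-r_I)$. By induction, the repair step contributes mean $Kr_I$.

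A sublist at recursion depth $k$ is called from a state $z'$ an expected $2^{-k}K(z,z')$ times. There are $2^k$ such sublists, so (5) bounds the expected number of calls at each depth by $\kappa^2$. Each call makes at most $\Lambda$ queries of its own.

**Variance.** We use induction on $|I|$. Write $r=r_I$, with $r=0$ for singletons. The draft step, like the singleton step, contributes a sum of independent terms in $[0,\kappa]$. Its variance is at most $\kappa$ times its mean, that is, at most $\kappa h(z)\mathbb E_\star[(1-r)\psi]$. This proves the base case.

Let $\zeta$ be the multiset obtained by running the two halves. Given the output $\xi'$ of the first half, the mean of $\langle\zeta,hr\psi\rangle$ is $\langle\xi',h\psi'\rangle$, where $\psi'(z')=\mathbb E_\star[r\psi\mid z']$. Apply the induction hypothesis to both terms in the law of total variance, and use (5). This gives

$$
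\operatorname{Var}\langle\zeta,hr\psi\rangle\le3\kappa h(z)\,\mathbb E_\star[r\psi(D_{I'}+D_{I''})]. \tag{6}
$$

Let $Y$ be the contribution of the repair step when it is run. Then

$$
\mathbb EY=2h(z)\mathbb E_\star[r\psi],\qquad\operatorname{Var}Y\le4\operatorname{Var}\langle\zeta,hr\psi\rangle+4\kappa h(z)\mathbb E_\star[r\psi].
$$

Including the fair coin, the repair step has variance

$$
\tfrac12\operatorname{Var}Y+\tfrac14(\mathbb EY)^2\le2\operatorname{Var}\langle\zeta,hr\psi\rangle+3\kappa h(z)\mathbb E_\star[r\psi].
$$

Adding the variance of the independent draft step and applying (6) proves the second claim.

**Size of $D_I$.** Unrolling the recursion gives $D_I\le(4|I|^2-1)/3$ and

$$
D_I\le1+\sum_{J}\frac{4|I|}{|J|}\,\mathbf 1\{r_J>0\},
$$

where $J$ ranges over the sublists of length at least two in the recursion, including $I$.

By (5), $r_J>0$ implies that the conditional target probability of the filling of $J$ exceeds $8\nu_J$. For any law $P$, with $g=P/\nu_J$,

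$$
\mathrm{KL}(P\|\nu_J)\ge\mathbb E_P[\ln g-1+1/g]\ge P(g>8).
$$

Here we used that $\mathbb E_P[1/g]\le1$, that the integrand is nonnegative, and that $\ln8>2$.

By the chain rule, the expected conditional divergences of all sublists of a given length sum to $\mathrm{KL}(\pi^\star_I(\cdot\mid z)\|\nu_I)$. Summing over the lengths $2,4,8,\dots$ proves the third claim. ∎

### C.3 Learning the Draft

Learning does not require exact samples. It is enough to sample from a law that is dominated by a small multiple of the target.

**Definition C.2 ($\mathrm{Draw}(z,J,\nu)$).** A *trial of size $k$* pools the outputs of $k$ calls to $\mathrm{Extend}(z,J,\nu)$. It succeeds if the pool has at least $k/(2\kappa^2)$ elements. Run trials of sizes $1,2,4,\dots$, up to the first power of two that is at least $48\kappa^2|J|^2$, and then keep repeating that size. Stop at the first success and return a uniform element of its pool.

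**Lemma C.3 (Dominated samples).** *The output law $P$ of Draw satisfies $P\le M\pi^\star_J(\cdot\mid z)$ pointwise, with $M=O(\ell)$. The expected number of queries is $O(C\ell^2\,\mathbb E_\star D_J)$.*

*Proof.* A trial succeeds whenever the sum of $h$ over its pool is at least $kh(z)/2$. By Lemma C.2 and Chebyshev's inequality, it fails with probability at most $12\kappa^2\mathbb E_\star D_J/k$. At the largest size this is at most $1/2$. The expected number of trials is therefore $O(\ell)$.

Given that a trial is run, it returns $z'$ with probability at most

$$
\frac{kK(z,z')}{k/(2\kappa^2)}\le2\kappa^4\pi^\star(z'\mid z).
$$

Summing over trials proves the domination.

Size $k\ge2$ is reached only if a trial of size $k/2$ fails. Each of the $O(\ell)$ sizes thus contributes $O(\mathbb E_\star D_J)$ expected calls to Extend. ∎

**Definition C.3 ($\mathrm{Learn}(z,I)$).** Let $|I|=t$, and let $T\le t$ be a power of two. Start with the uniform draft. For $B=1,2,4,\dots,T$, perform the following round.

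1. Split $I$ into consecutive blocks $J$ of length $B$.
2. For each block, call $\mathrm{Draw}(z,J,\nu)$ independently $qB$ times, using the draft from the previous round. Every call starts from the same state $z$.
3. For each $i\in I$, let $\widehat P_i$ be the empirical marginal, and set $\nu_i=(1-\frac1n)\widehat P_i+\frac1{nq}$.

Return the last draft.

Let $\mu_i=\pi^\star_{\{i\}}(\cdot\mid z)$, and define the total correlation

$$
\Gamma_J=\Gamma_J(z)=\mathrm{KL}\Big(\pi^\star_J(\cdot\mid z)\,\Big\|\,\bigotimes_{i\in J}\mu_i\Big).
$$

We use two standard facts. The second holds for every partition of $I$, by subadditivity of entropy:

$$
\mathrm{KL}\big(\pi^\star_J(\cdot\mid z)\|\nu_J\big)=\Gamma_J+\sum_{i\in J}\mathrm{KL}(\mu_i\|\nu_i),\qquad\sum_J\Gamma_J\le\Gamma_I. \tag{7}
$$

**Proposition C.1 (Accuracy and cost of Learn).** *The returned draft satisfies*

$$
\mathbb E\,\mathrm{KL}\big(\pi^\star_I(\cdot\mid z)\|\nu_I\big)=O\big(\ell^2(t/T+\Gamma_I)\big).
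$$

*The expected number of queries is $O\big(C\ell^4qT(t+T\Gamma_I)\big)$.*

*Proof.* Fix a round and a block $J$, and condition on the previous draft. Let $P$ be the law of Draw, with marginals $P_i$. Put $g=\pi^\star_J(\cdot\mid z)/\bigotimes_i\mu_i$. Since $\mathbb E_\star(\ln(1/g))_+\le\mathbb E_\star[1/g]\le1$, Lemma C.3 gives

$$
\sum_{i\in J}\mathrm{KL}(P_i\|\mu_i)\le\mathrm{KL}\Big(P\,\Big\|\,\bigotimes_i\mu_i\Big)\le\ln M+M\,\mathbb E_\star(\ln g)_+\le\ln M+M(\Gamma_J+1).
$$

Let $H^2(u,v)=\sum_x(\sqrt{u(x)}-\sqrt{v(x)})^2$. This quantity is bounded above by each of the KL divergence, the $\chi^2$ divergence and the $\ell_1$ distance. In particular, $\mathbb EH^2(\widehat P_i,P_i)\le q/(qB)=1/B$ and $H^2(\widehat P_i,\nu_i)\le2/n$. The triangle inequality for $H$ yields

$$
\mathbb E\sum_{i\in J}H^2(\mu_i,\nu_i)=O\big(\ell(1+\Gamma_J)\big).
$$

We return to KL divergence by the usual comparison for bounded density ratios (see, e.g., [15]). For $0\le x\le nq$,

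$$
x\ln x-x+1\le7\ell(\sqrt x-1)^2.
$$

Indeed, if $x\le9$, then $\ln\sqrt x\le\sqrt x-1$ bounds the left side by $(2\sqrt x+1)(\sqrt x-1)^2$. If $x>9$, the left side is at most $x\ln x\le\frac94(\sqrt x-1)^2\ln x$.

Since $\mu_i/\nu_i\le nq$, we get $\mathrm{KL}(\mu_i\|\nu_i)\le7\ell H^2(\mu_i,\nu_i)$. Summing over blocks and using (7), the draft after round $B$ satisfies

$$
\mathbb E\sum_{i\in I}\mathrm{KL}(\mu_i\|\nu_i)=O\big(\ell^2(t/B+\Gamma_I)\big). \tag{8}
$$

Taking $B=T$ and applying (7) again proves the accuracy claim.

The draft *entering* round $B$ satisfies (8) as well, with a larger constant. For $B=1$ this holds because the uniform draft has divergence at most $\ln q$ per position. By Lemmas C.2 and C.3 and by (7), the expected cost of the round is at most

$$
qB\cdot O(C\ell^2)\sum_J\Big(1+4B\,\mathbb E\,\mathrm{KL}\big(\pi^\star_J(\cdot\mid z)\|\nu_J\big)\Big)=O\big(C\ell^4qB(t+B\Gamma_I)\big).
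$$

Summing over $B$ finishes the proof. ∎

### C.4 Analysis of the Full Sampler

The random order enters through the following form of the pinning lemma [3, 10, 11].

**Lemma C.4 (Pinning).** *Cut a uniformly random order into consecutive lists $I_1,\dots,I_T$ of length $t$, and let $X\sim\pi^\star$ be independent of the order. Then*

$$
\mathbb E\sum_j\Gamma_{I_j}(X_{<j})\le t\ln q .
$$

*Proof.* Let $u_k$ be the conditional entropy of the $k$th token given the preceding ones, averaged over the order. Conditioning reduces entropy and the order is exchangeable, so $\ln q\ge u_1\ge\dots\ge u_n\ge0$. By exchangeability and the chain rule,

$$
\mathbb E\,\Gamma_{I_j}(X_{<j})=t\,u_{(j-1)t+1}-\sum_{k=(j-1)t+1}^{jt}u_k\le t\,\big(u_{(j-1)t+1}-u_{jt}\big).
$$

The differences in parentheses sum to at most $\ln q$. ∎

**Definition C.4 (Draft-and-repair sampler).** Let $T$ be the largest power of two that is at most $(n/q)^{1/3}$. Put $t=n/T\ge T$ and $R=t^2/T$. Draw the lists as in Lemma C.4. Run the population of Lemma C.1 with the following stage at a state $z$.

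- With probability $1-1/R$, return the empty multiset.
- Otherwise compute $\nu=\mathrm{Learn}(z,I_j)$, and return the pooled outputs of $R$ calls to $\mathrm{Extend}(z,I_j,\nu)$.

**Proof of Theorem 4.2.** We first obtain error $\delta/3$ and bounds on the expected number of queries under uniform accuracy.

**The quadratic bound.** Use a random order with $n$ singleton stages, each consisting of one call to Extend. Lemma C.2 gives $v_j=3$, and each stage has $c_j\le\Lambda$. By Lemma C.1, a population of size $N=O(n)$ gives error at most $\delta/3$ with $O(Cn^2)$ expected queries.

**The subquadratic bound.** The stage in Definition C.4 is unbiased, because Extend is unbiased for every draft. By Lemma C.2,

$$
\mathbb E\langle\xi,h\rangle^2\le\frac1R\Big(R^2h(z)^2+3R\kappa h(z)\,\mathbb E_\nu\mathbb E_\star D_{I_j}\Big).
$$

Lemma C.2 and Proposition C.1 thus allow us to take

$$
v_j(z)=R+3+O\big(\ell^2t\,(t/T+\Gamma_{I_j}(z))\big),
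$$

$$
c_j(z)=O(C\ell)+O\Big(\frac{C\ell^4qT\,(t+T\Gamma_{I_j}(z))}R\Big).
$$

Averaging over the order and applying Lemma C.4 gives

$$
\sum_j\mathbb Ev_j=O(\ell^3t^2),\qquad\sum_j\mathbb Ec_j=O\big(C\ell T+C\ell^5qT^3/t\big).
$$

By Lemma C.1 and Jensen's inequality, a population of size $N=O(\ell^3t^2)$ gives error at most $\delta/3$. The expected number of queries is

$$
O\big(C\ell^4n^2/T+C\ell^8qnT^2\big)=O\big(Cn^{5/3}q^{1/3}\log^8n\big).
$$

**Worst-case cost.** Stop either sampler once it has used $3/\delta$ times its bound on the expected number of queries, and output any sequence. By Markov's inequality, this adds at most $\delta/3$ to the error.

**Typical masks.** Suppose now that only Assumption 3.2 holds. Let $\widehat V'$ equal $\widehat V$ on good masks and $V^\star$ on the others. The preceding analysis applies to $\widehat V'$.

Every queried state other than $\varnothing$ reveals an interval of the random order inside one list $I_j$, together with all earlier lists. Such a mask is determined by the two endpoints of the interval. Even after padding, the queried masks therefore belong to a family of at most $2n^2$ masks determined by the order alone, where $n$ is the original length. On the original positions, each member of this family is uniformly distributed given its size.

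All these masks are good except with probability $2/n\le\delta/3$. When they are, the runs with $\widehat V$ and $\widehat V'$ coincide. The total error is at most $\delta$. ∎
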